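# When Cross-Entropy and the Square Loss Train the Same Batch-Normalized Deep Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep classifiers trained with the square loss and with cross-entropy reach similar test accuracy. We give conditions under which they become the same classifier. We study full-batch gradient flow with Weight Decay on balanced data, for scale-invariant networks with Batch Normalization just before the readout. For two classes the readout is a trained linear classifier. For more classes it consists of normalized logits with trained gains.

Suppose that the flow of the linear loss reaches Neural Collapse. We prove that, from small initialization, every convex, analytic, class-symmetric classification loss then reaches exact collapse too. As the initialization scale tends to zero, the trained network tends to an endpoint of that flow, up to output scale. The endpoint is unique for smooth networks. Depth and width are arbitrary. With a single gain started at zero, the hypothesis amounts to square-loss training fitting the data.

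We verify the hypothesis for wide deep ReLU networks on any non-parallel inputs and compute the common predictor. For two classes and a single gain, we also prove agreement at every initialization scale in wide networks, and agreement of the low-temperature Gibbs laws in any network that can fit the data.

## 1 Introduction

Hui and Belkin [2] found that the square loss matches cross-entropy on a broad range of classification tasks. This is hard to reconcile with the theory of implicit bias. Exponential-type losses lead to margin maximization [14], which ignores easy examples, whereas the square loss pulls every output to the same value.

Rangamani, Xu, Banburski, Liao and Poggio [1] asked when and why regression works for deep classifiers. They proposed that the answer involves Batch Normalization (BN), Weight Decay (WD), small initialization and Neural Collapse (NC) [3]. Their argument for NC assumes that the outputs already quasi-interpolate the labels symmetrically, and it does not compare the networks that different losses produce.

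Collapse alone cannot settle that comparison. It describes the training set, and collapsed networks can have very different test errors [10]. One has to show that different losses select the *same* collapsed network.

We prove this through the following mechanism. Under BN, small hidden weights turn quickly, so the features can collapse while the outputs are still near zero. In that range all losses have the same gradient direction. The losses begin to differ once the outputs grow. By then the features minimize all of them simultaneously, and only the output scale is left to change.

**Related Work** For linear and kernel classifiers, least squares and the support vector machine coincide when every example is a support vector. This is known to happen under high-dimensionality conditions on the data [4, 5, 6]. The closest work to ours is by Cao, Zou, Li and Gu [7], who showed that BN makes the logistic loss equalize margins in linear models and two-layer linear convolutional networks. Kohler et al. [8] used the separation of length and direction under BN to analyze least squares and halfspace learning.

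Zhou et al. [9] showed that a large family of losses has collapsed minimizers when the features are free variables. That model has no test inputs. Collapse of optimal or nearly optimal BN networks was studied in [11, 12]. Jacot et al. [13] proved approximate collapse under training for networks that end in several linear layers. We know of no earlier theorem in which cross-entropy and the square loss select the same deep nonlinear network at a fixed width.

We borrow the linearization of the loss at small initialization from [15], the reading of WD as a growing learning rate from [16], and standard kernel estimates from [21–24].

**Our Contributions** In the setting of Section 2:

- We prove that collapse of one loss-independent flow forces all admissible losses to that flow's endpoints as the initialization shrinks (Theorem 1). We need no width, rank or nondegeneracy condition, and the features may move arbitrarily far.
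- We show that the agreement can fail without collapse, or if BN is replaced by weight normalization.
- We remove the collapse hypothesis for wide deep ReLU networks on non-parallel inputs (Theorem 2). With two classes and one gain, the square, logistic and exponential losses then agree at every initialization scale.
- With two classes and one gain, we prove that the low-temperature Gibbs laws agree whenever the network can fit the data (Theorem 3).

**Outline** Section 2 derives the dynamics and Section 3 proves the main theorem. Section 4 treats wide networks and noisy training, with proofs in the appendices. Section 5 discusses the results.

## 2 Dynamics of Gradient Flow with Batch Normalization

The training set $(x_n,y_n)_{n\le N}$ has $C$ classes of equal size. For two classes put $q=1$ and $y_n=\pm1$. For more, put $q=C$ and encode class $c$ by $(Ce_c-\mathbf 1)/\sqrt{C-1}$. Each label coordinate then has mean zero and variance one. On $\mathbb R^{N\times q}$ we use
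$$\langle u,v\rangle=\frac1{Nq}\sum_{n,i}u_{ni}v_{ni},$$
so the label array satisfies $\|y\|=1$. Euclidean norms are written $|\cdot|$.

The network is
$$f(x)=\sum_{b=1}^k a_b\,h_b(x;\theta),\qquad a_b\in\mathbb R,\quad h_b(x;\theta)\in\mathbb R^q .$$
Each coordinate of $h_b$ is batch-normalized: it is centered and divided by its standard deviation over the training set. For two classes, $a$ is an ordinary linear classifier on $k$ features. For $k=1$, it is a single gain on normalized logits. Write $H_b(\theta)\in\mathbb R^{N\times q}$ for the training values of $h_b$, so that $\|H_b\|=1$.

The hidden parameters $\theta$ are split into blocks, such as layers. Let $\Omega$ be the open set where all blocks and all BN variances are nonzero. We assume that, on $\Omega$:

- $h$ is unchanged when any block is multiplied by a positive number;
- $h(x;\cdot)$ is locally Lipschitz and subanalytic for each $x$.

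This covers bias-free ReLU networks followed by BN. It also covers networks with ReLU or analytic activations in which every weight layer feeds a BN layer without affine parameters.

**Losses** A loss $\mathcal L:\mathbb R^{N\times q}\to\mathbb R$ is *admissible* if it is convex and real-analytic, and
$$\nabla\mathcal L(\rho y)=-\kappa(\rho)\,y\quad\text{for all }\rho\in\mathbb R,\qquad \kappa(0)>0. \tag{1}$$
The square loss $\frac12\|f-y\|^2$ has $\kappa(\rho)=1-\rho$. The logistic, exponential and softmax cross-entropy losses satisfy (1) by symmetry, as does cross-entropy with label smoothing. Convexity makes $\kappa$ nonincreasing. For $\lambda>0$ there is therefore a unique $\rho^*>0$ with
$$k\,\kappa(\rho^*)=\lambda\rho^* . \tag{2}$$

**Nonsmooth calculus** We write $\partial$ for Clarke's subdifferential or generalized Jacobian, and use four standard facts.

- **(F1)** If $\Psi$ is real-valued and $C^1$ and $H$ is locally Lipschitz, then $\partial(\Psi\circ H)=\{J^*\nabla\Psi:J\in\partial H\}$ [17, Theorem 2.6.6].
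- **(F2)** If $E$ is locally Lipschitz and subanalytic and $z(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}E(z)=\zeta\cdot\dot z$ for all $\zeta\in\partial E(z)$ [18].
- **(F3)** Near any zero of such an $E$, there are $c>0$ and $\beta\in(0,1)$ with $|\zeta|\ge c|E|^\beta$ for all $\zeta\in\partial E$. This is the nonsmooth Łojasiewicz inequality [19].
- **(F4)** Let $\Phi$ be upper semicontinuous with nonempty compact convex values, and let every maximal solution of $z'\in\Phi(z)$, $z(0)=z_0$, be defined on $[0,\infty)$. Take maximal solutions from $z_0$ of a sequence of such inclusions, possibly time-dependent, whose right sides lie within $o(1)$ of $\Phi$ on compact sets. Then a subsequence converges to a solution for $\Phi$, uniformly on bounded intervals [20, §§7–8].

**Role of Weight Decay** A *trajectory* is a maximal solution, in $\mathbb R^k\times\Omega$, of the subgradient flow of
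$$\mathcal R(a,\theta)=\mathcal L\Big(\sum_b a_bH_b(\theta)\Big)+\frac\lambda2\big(|a|^2+|\theta|^2\big).$$
It starts from $\alpha(a^0,\theta^0)$, where $\alpha>0$ is the initialization scale.

By scale invariance, the loss gradient is orthogonal to each block, so each block norm decays like $e^{-\lambda t}$. The normalized parameters $V=e^{\lambda t}\theta/\alpha$ have constant block norms and define the same features. By (F1), for almost every $t$ and some $(J_b)_b\in\partial H(V)$,
$$\dot a_b=-\langle\nabla\mathcal L(f),H_b\rangle-\lambda a_b,\qquad 
\dot V=-\frac{e^{2\lambda t}}{\alpha^2}\sum_b a_bJ_b^*\nabla\mathcal L(f). \tag{3}$$
WD thus accelerates the hidden layers. Through (2), it also stops the output scale at a value where $\kappa$ is still positive.

**Role of Batch Norm** Differentiating $\|H_b\|^2=1$ gives
$$J_b^*H_b=0. \tag{4}$$
Let $\gamma_b(V)=\langle y,H_b(V)\rangle$ be the average normalized margin of $h_b$. The *linear flow* is gradient flow on the linear loss $-\langle y,f\rangle$, without WD:
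$$u_b'=\gamma_b(V),\qquad V'=\sum_b u_bJ_b^*y,\qquad (u,V)(0)=(a^0,\theta^0). \tag{5}$$
It involves none of $\mathcal L$, $\lambda$ and $\alpha$. With one gain it describes square-loss training exactly.

**Lemma 1.** *Let $k=1$, $\gamma(\theta^0)\ne0$ and $a^0\gamma(\theta^0)\ge0$. For every $\alpha,\lambda>0$, the curves $V$ of the square-loss trajectories and of the linear flow are the same up to time changes that preserve infinite lifetime.*

**Proof** By symmetry take $\gamma(\theta^0)>0$. By (4), the square-loss equations are
$$\dot a=\gamma-(1+\lambda)a,\qquad \dot V=\alpha^{-2}e^{2\lambda t}a\,J^*y .$$
By (F2), $\gamma$ is nondecreasing while $a\ge0$. Hence $a$ is positive for $t>0$, bounded, and bounded away from zero after any positive time. So $V$ solves $V'\in\partial\gamma(V)$ in the clock $\int\alpha^{-2}e^{2\lambda t}a\,dt$, which diverges exactly when $t$ does. The same holds for (5) in the clock $\int u\,ds$. Conversely, a solution of $V'\in\partial\gamma(V)$ determines the gain and the clock of either flow through a locally Lipschitz ODE. ∎

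## 3 Neural Collapse and Independence of the Loss

**Assumption 1 (The linear flow collapses).** *Every maximal solution of (5) is defined on $[0,\infty)$, and its $V$ converges to some $V^*\in\Omega$ with $H_b(V^*)=\omega_by$ for signs $\omega_b\in\{\pm1\}$.*

Let $\mathcal V$ be the set of these limits. It is a single point whenever (5) has a unique solution, in particular for $C^2$ networks.

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal L$ be admissible, and let $\lambda,\varepsilon>0$. For all sufficiently small $\alpha$, every trajectory is defined for all $t\ge0$, and $(a,V)$ converges to a limit $(a_\infty,V_\infty)$. Moreover, for some $V^*\in\mathcal V$ with signs $\omega_b$,*
$$|V_\infty-V^*|\le\varepsilon,\qquad H_b(V_\infty)=\omega_by,\qquad a_{\infty,b}=\omega_b\rho^*/k .$$
*In particular, if $\mathcal V=\{V^*\}$, then at every input $x$ the trained network $f_\infty$ satisfies*
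$$\frac{f_\infty(x)}{\rho^*}\longrightarrow\frac1k\sum_b\omega_b\,h_b(x;V^*)\qquad(\alpha\to0),$$
*and the right side depends on neither the loss nor $\lambda$.*

Closeness to (5) is available only for a time of order $\alpha$. After that the outputs grow by a factor of order $1/\alpha$, the losses differ at leading order, and the hidden learning rate tends to infinity. The next lemma shows that the hidden layers nevertheless travel only a short total distance.

**Lemma 2.** *Let $V^*\in\Omega$ satisfy $H_b(V^*)=y$ for all $b$. Fix an admissible loss and $\lambda,\varepsilon>0$. There are $\varepsilon',M>0$, independent of $\alpha$, with the following property. If at some time $t_0$ a trajectory satisfies*
$$|V-V^*|\le\varepsilon',\qquad 0<\max_b a_b\le2\min_b a_b,\qquad M\alpha\le\sum_b a_b\le\rho^*,$$
*then it is defined for all later times and $a_b\to\rho^*/k$. Also $V\to V_\infty$, where $|V_\infty-V^*|\le\varepsilon$ and $H_b(V_\infty)=y$ for all $b$.*

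**Proof** Put $\rho=\sum_ba_b$, $p=a/\rho$ and $D(V)=\sum_b\|H_b-y\|^2$. By (2) we can fix $\bar\rho>\rho^*$ with $\bar\kappa:=\kappa(\bar\rho)>0$, and then $\lambda\bar\rho>k\bar\kappa$. Let
$$Q=\Big\{(\rho,p):\ 0\le\rho\le\bar\rho,\ \ p_b\ge\tfrac1{2k},\ \ \textstyle\sum_bp_b=1\Big\}.$$
Let $B\subset\Omega$ be a closed ball around $V^*$ of radius $r\le\varepsilon$, to be shrunk below. Constants depend only on the loss, $\lambda$, the network and $V^*$. We argue up to the first time that $V$ leaves $B$.

*Step 1: the gains.* By (1) and (3), on $Q\times B$,
$$\dot a_b=\kappa(\rho)-\lambda a_b+\eta_b,\qquad|\eta_b|\lesssim\sqrt D. \tag{6}$$
Shrink $B$ so that $|\eta_b|\le\bar\kappa/3$ and $\sum_b|\eta_b|<\lambda\bar\rho-k\bar\kappa$.

The derivative of each $e^{\lambda t}a_b$ then lies between $\frac23$ and $\frac43$ times $e^{\lambda t}\kappa(\rho)$. So the gains stay positive and within a factor of two of each other, which gives $p_b\ge1/(2k-1)$. Also $\dot\rho<0$ at $\rho=\bar\rho$. Hence $(\rho,p)$ stays in $Q$.

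Introduce the clock $d\tau=dt/\rho$, with $\tau=0$ at $t_0$, and put $\Gamma=\rho^2e^{2\lambda t}/\alpha^2$. Both $d\rho/d\tau=\rho\dot\rho$ and $dp_b/d\tau=\dot a_b-p_b\dot\rho$ are bounded. Moreover $d\log\Gamma/d\tau=2(\dot\rho+\lambda\rho)\ge\bar\kappa$, so
$$\Gamma\ge M^2e^{\bar\kappa\tau}. \tag{7}$$

*Step 2: an energy that is regular at $\rho=0$.* With $e=\sum_bp_b(H_b-y)$, define
$$E(\rho,p,V)=\frac{\kappa(\rho)}2\sum_bp_b\|H_b-y\|^2+\rho\int_0^1(1-v)\,\nabla^2\mathcal L(\rho y+v\rho e)[e,e]\,dv .$$
This expression is analytic in $(\rho,p,H)$, so $E$ is locally Lipschitz and subanalytic. Normalization gives $\langle y,H_b-y\rangle=-\frac12\|H_b-y\|^2$. By (1) and Taylor's formula, for $\rho>0$ and $\sum_bp_b=1$,
$$E=\frac{\mathcal L(f)-\mathcal L(\rho y)}{\rho}.$$

On $Q\times B$, convexity gives $E\ge\bar\kappa D/(4k)$. Every term of $E$ is quadratic in the differences $H_b-y$, with smooth coefficients. Therefore
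$$E\asymp D,\qquad|\nabla_{\rho,p}E|\lesssim E. \tag{8}$$

By (F1) and (4), the elements of $\partial E$ are the pairs $(\nabla_{\rho,p}E,\ \xi)$ with $\xi=\sum_bp_bJ_b^*\nabla\mathcal L(f)$. Equation (3) reads $dV/d\tau=-\Gamma\xi$ for one such $\xi$.

Apply (F3) at each point of the compact set $Q\times\{V^*\}$, where $E=0$, and take a finite subcover. After shrinking $B$, we get one exponent $\beta\in(\frac12,1)$ with
$$|\nabla_{\rho,p}E|+|\xi|\gtrsim E^\beta\quad\text{on }Q\times B.$$
By (8), the first term is negligible against $E^\beta$ when $E$ is small. Shrinking $B$ once more and using (F2), we obtain
$$|\xi|\ge c_1E^\beta,\qquad\frac{dE}{d\tau}\le c_2E-\Gamma|\xi|^2. \tag{9}$$

*Step 3: decay and path length.* Put $\nu=\bar\kappa/(2\beta-1)$. Given $\delta>0$, choose $\varepsilon'<r/2$ so that $E\le\delta$ at $t_0$, and choose $M$ so that
$$c_1^2M^2\delta^{2\beta-1}\ge c_2+\nu .$$
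Whenever $E\ge\delta e^{-\nu\tau}$, (7) and (9) give $dE/d\tau\le-\nu E$. Hence $E\le\delta e^{-\nu\tau}$ throughout.

If $E$ reaches zero, it stays there by (9), and then $\xi=0$ by (1) and (4). While $E>0$, we have $\Gamma|\xi|^2\ge c_1E^\beta|dV/d\tau|$, so
$$c_1\Big|\frac{dV}{d\tau}\Big|\le c_2E^{1-\beta}-\frac1{1-\beta}\frac{d}{d\tau}E^{1-\beta}.$$
Integrating bounds the length of the path of $V$ by a constant times $\delta^{1-\beta}$. Fix $\delta$ so that this is less than $r/2$. Then $V$ never leaves $B$, the trajectory is global, and $V$ converges.

Since $\rho\le\bar\rho$, we have $\tau\to\infty$, so $D\to0$ and $\eta_b\to0$. By (6), the differences $a_b-a_{b'}$ tend to zero and $\dot\rho=k\kappa(\rho)-\lambda\rho+o(1)$. The function $k\kappa(\rho)-\lambda\rho$ has slope at most $-\lambda$, so $\rho\to\rho^*$. ∎

**Proof of Theorem 1** Suppose the first conclusion fails along trajectories with $\alpha\to0$. Put $s=\kappa(0)t/\alpha$ and $u=a/\alpha$. Then (3) becomes
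$$u_b'=\langle y_\alpha,H_b\rangle-\frac{\lambda\alpha}{\kappa(0)}u_b,\qquad V'=e^{2\lambda\alpha s/\kappa(0)}\sum_bu_bJ_b^*y_\alpha,$$
where $y_\alpha=-\nabla\mathcal L(\alpha\sum_bu_bH_b)/\kappa(0)$. By (1), $y_\alpha\to y$ uniformly for bounded $u$. By (F4), a subsequence converges on bounded intervals to a solution of (5).

Let $V^*$ be the limit of that solution. Replacing $(a_b,h_b)$ by $(\omega_ba_b,\omega_bh_b)$, we may take every $\omega_b=1$. Then $u_b(s)/s\to1$.

Take $\varepsilon'$ and $M$ from Lemma 2. Choose $S\ge2M$ with $|V(S)-V^*|<\varepsilon'$ and $0.9S<u_b(S)<1.1S$ for all $b$. Far along the subsequence the trajectories satisfy the same inequalities, and also $\sum_ba_b\le1.1\,kS\alpha\le\rho^*$. Lemma 2 applies at $t_0=\alpha S/\kappa(0)$, which is a contradiction.

The statement about $f_\infty$ follows from the continuity of $h(x;\cdot)$. ∎

The limits in Theorem 1 are exactly collapsed. The features depend only on the class, the class means form a simplex equiangular tight frame, and the classifier is the nearest-class-mean rule. The outputs are $\rho^*y$, which for the square loss is $\frac{k}{k+\lambda}y$. So symmetric quasi-interpolation, assumed in [1], is here a conclusion. For BN networks the exponential loss reaches it without the minibatch noise that [1] conjectured to be necessary.

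Combining Lemma 1 with Theorem 1 gives the simplest form of the result.

**Corollary 1.** *Consider a $C^2$ network with one gain, initialized as in Lemma 1. Suppose that, for one choice of $\alpha$ and $\lambda$, square-loss training runs for all time and converges to $V^*\in\Omega$ with $H(V^*)=\pm y$. Then it converges to the same $V^*$ for all $\alpha,\lambda>0$. For every admissible loss and every $\lambda>0$, the trained hidden parameters tend to $V^*$ as $\alpha\to0$.*

**Without collapse** When the limit is not collapsed, agreement requires a coincidence among the margins or the gradients.

**Proposition 1.** *Let $k=q=1$, let $H$ be $C^1$ near $V^*\in\Omega$, and let $\gamma(V^*)\neq0$. Suppose some training point has $\nabla h(x_n;V^*)\ne0$ and a margin $m_n=y_nh(x_n;V^*)$ shared by no other point. Then, for the exponential loss and all but finitely many $\lambda$, some neighborhood of $V^*$ contains the limit $V_\infty$ of no convergent trajectory.*

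**Proof** By (3), the gain at a limit is the unique minimizer of $a\mapsto\mathcal L(aH(V_\infty))+\lambda a^2/2$. This minimizer is continuous in $V_\infty$, and nonzero at $V^*$ because $\gamma(V^*)\ne0$. A limit near $V^*$ must therefore also satisfy $J^*\nabla\mathcal L=0$.

If limits occur arbitrarily near $V^*$, then
$$\sum_ny_ne^{-am_n}\nabla h(x_n;V^*)=0,\qquad\lambda a=\frac1N\sum_nm_ne^{-am_n},\qquad a\neq0 .$$
The first sum is an exponential sum in $a$ that is not identically zero, so it has finitely many real roots. Each nonzero root determines $\lambda$. ∎

**Without Batch Norm** Take a linear model with positive examples $(1,0)$ and $(2,1)$, and with their negatives as the other class.

Under weight normalization, $f(x)=v\cdot x$ with $v=aw/|w|$, and a stationary $v\ne0$ minimizes $\mathcal L+\lambda|v|^2/2$. For the logistic loss and every $\lambda$, $v$ is a positive combination of the two positive examples, so the test point $(0,1)$ is labeled $+1$. For the square loss, $v\to(1,-1)$ as $\lambda\to0$, so the same point is labeled $-1$.

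Under BN, the only critical directions of $\gamma$ are $\pm(1,-1)$, and both are collapsed. By Corollary 1, every admissible loss labels that point $-1$ when $\alpha$ is small.

## 4 Other Settings

**Wide networks** Let $g(x;\theta)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ be a ReLU network of depth $L\ge2$ and hidden width $m$. It has $kq$ outputs, indexed by $j=(b,i)$. Let $h$ be its batch normalization. The entries of $\theta^0$ are independent standard Gaussians, and $a^0=0$. All layers are trained.

Let $\Theta$ be the neural tangent kernel [21], and let $K$ be its centered Gram matrix, acting on $\mathbf 1^\perp\subset\mathbb R^N$. For $v\in\mathbf 1^\perp$, put $|v|_K^2=v^\top K^{-1}v$. Let $I[v]$ be the minimum-norm kernel interpolant of $v$ with a free intercept.

Write $\bar g_j(x)$ for $g_j(x)$ minus its training mean, $G_j\in\mathbf 1^\perp$ for the training values of $\bar g_j$, and $y^i$ for the $i$-th column of $y$. A superscript $0$ marks initial values. With $\omega_b=\operatorname{sign}\gamma_b(\theta^0)$, define
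$$F_i(x)=I[y^i](x)+\frac1k\sum_b\omega_b\frac{|y^i|_K}{|G^0_{bi}|_K}\Big(\bar g^0_{bi}(x)-I[G^0_{bi}](x)\Big). \tag{10}$$
This predictor involves none of $\mathcal L$, $\lambda$ and $\alpha$.

**Theorem 2.** *Let $N\ge3$, and suppose no two training inputs are parallel. Fix an admissible loss, $\lambda,\varepsilon>0$ and a test input $x$. With probability tending to one as $m\to\infty$, the following hold.*

1. *Assumption 1 is satisfied. For all $\alpha$ below a threshold that may depend on $\theta^0$, every trajectory converges to exact collapse, and $|f_\infty(x)/\rho^*-F(x)|\le\varepsilon$.*
2. *Suppose that $k=q=1$, and that the loss is the square loss or has $\kappa>0$ everywhere, as the logistic and exponential losses do. Then the same conclusion holds simultaneously for all $\alpha>0$.*

**Noisy training** A standard model for the end state of noisy training is the Gibbs law, which has no memory of the initialization. Here the losses agree at any width, with no hypothesis about optimization.

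**Theorem 3.** *Let $k=q=1$, and let $\mathcal L(f)=\frac1N\sum_n\ell(y_nf_n)$ be admissible. Suppose $H=\pm y$ at some point of $\Omega$. Put $\chi=(\ell''(\rho^*)+\lambda)\rho^{*2}$. Draw $(a,\theta)\in\mathbb R\times\Omega$ with density proportional to $\exp(-\mathcal R/(\chi T))$, and let $U$ be the tuple of block directions of $\theta$.*

*As $T\to0$, the law of $(a/\rho^*,U)$ is within $O(\sqrt T\log^{3/2}(1/T))$ in total variation of the least-squares posterior*
$$\pi_T(du,dU)\propto\exp\big(-\|uH(U)-y\|^2/(2T)\big)\,du\,dU,$$
*where $dU$ is the uniform measure on directions in $\Omega$. The law $\pi_T$ depends on neither $\ell$ nor $\lambda$.*

**Predictions** Within their hypotheses, the theorems make three testable predictions.

- Runs with different losses and a shared small initialization should agree test point by test point, including on their mistakes.
- In wide BN networks, cross-entropy should produce the interpolant (10), even when most examples would not be support vectors.
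- The agreement should persist with random labels, provided that the features collapse.

## 5 Discussion

In the regimes above, regression classifies as well as cross-entropy because cross-entropy training finds the regression solution. In the linear theory [4], equal margins have to be supplied by the data. Here normalization enforces them, which is why no high-dimensionality condition appears.

The results also give Neural Collapse a consequence outside the training set. We do not claim that it makes the test error small. When it is reached while the outputs are still small, it makes the test predictions independent of the loss.

**Limitations** We analyze gradient flow, with exact full-batch statistics and BN directly before the readout. Fixed step sizes and minibatch statistics are not covered. For $C>2$ we do not treat a freely trained readout matrix. Its columns may keep rotating after the outputs have grown, in a way that could depend on the loss. Theorem 1 gives no rate in $\alpha$, and among deep networks we have verified Assumption 1 only for wide ones. If a ReLU flow has several endpoints, Theorem 1 places every loss near that common set but does not force the same choice within it.

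## A Proof of Theorem 2

Multiply $g$ by $(2/m)^{(L-1)/2}$, which does not change $h$. In this appendix $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the averaged inner product and norm on $\mathbb R^N$.

We use the following limits [21, 22], valid on any finite set of inputs. The functions $g_j^0$ converge in law to independent centered Gaussian vectors with a common covariance $\Sigma$. In probability, $\nabla g^0_j(x)\cdot\nabla g^0_{j'}(x')\to\Theta(x,x')\mathbf 1_{j=j'}$.

Both kernels are positive definite on the training set. For $\Sigma$, the functions $w\mapsto\sigma(w\cdot x_n)$ have distinct kinks and so are linearly independent, and the argument repeats layer by layer. The matrix $\Theta$ dominates its first-layer term. That term is a Schur product of the positive definite kernel of [23, Theorem 3.1] with positive semidefinite matrices of positive diagonal.

Put $\gamma_j=\langle y^i,G_j\rangle/\|G_j\|$ for $j=(b,i)$, so that $\gamma_b$ is the average of $\gamma_{(b,i)}$ over $i$. The limit law of $G_j^0$ has a density on $\mathbf 1^\perp$. So, with probability as close to one as we like for small $\eta>0$ and large $m$,
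$$\eta\le\|G_j^0\|\le1/\eta,\qquad|\gamma_b^0|\ge2\eta,\qquad|\gamma_j^0|\le1-2\eta .$$
We work on this event and flip signs so that every $\omega_b=1$. Constants may depend on $\eta$ and on the fixed quantities in the theorem, but not on $m$ or $\alpha$.

**Step 1: gradients are stable.** For fixed $R$ and $x$, all subgradients of $g_j(x;\cdot)$ within distance $R$ of $\theta^0$ are within $o(1)$ of $\nabla g_j^0(x)$, in probability. We recall the argument of [24], for $x\neq0$.

With high probability, all weight matrices in the ball have operator norm $O(\sqrt m)$. By induction, each vector of preactivations has norm $O(\sqrt m)$ and moves by $O(1)$. Its initial entries are conditionally independent Gaussians with variance bounded below. So $O(m^{2/3})$ entries start within $m^{-1/3}$ of zero, and $O(m^{2/3})$ move by more than $m^{-1/3}$. Only these can change their gates.

Conditionally on the layers below $W_L$, the entries of each initial backpropagated vector are Gaussian with variance $O(1/m)$. They are therefore all $O(\sqrt{\log m/m})$. By backward induction, these vectors change by $O(m^{-1/6}\sqrt{\log m})$ in norm, and so do the gradients. Limits and convex combinations extend the bound to subgradients.

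**Step 2: two nearly conserved quantities.** By (F1), both (3) and (5) have the form
$$\dot V=\sum_{j,n}z_{jn}\zeta_{jn},\qquad\zeta_{jn}\in\partial g_j(x_n;V).$$
Because of BN, $z_j$ is orthogonal to $\mathbf 1$ and to $G_j$. While the path of $V$ has length at most $R$, Step 1 and (F2) give, for some $\delta=o(1)$,
$$|\dot V|\asymp|z|,\qquad\dot G_j=Kz_j+O(\delta|z|),\qquad\frac{d}{dt}\bar g_j(x)=I[Kz_j](x)+O(\delta|z|).$$
Since $z_j\perp G_j$, it follows that
$$|G_j|_K\quad\text{and}\quad\bar g_j(x)-I[G_j](x)\quad\text{change by }O(\delta R). \tag{11}$$
In particular $\|G_j\|\asymp1$, so the path stays in a compact subset of $\Omega$.

In the next two steps we bound the length by a constant $R_0$ independent of $R$, once $m$ is large. Taking $R=R_0+1$ then makes all the estimates valid for all time.

**Step 3: the linear flow collapses.** Here $z_j=u_b(y^i-\gamma_jH_j)/(Nq\|G_j\|)$, where $H_j=G_j/\|G_j\|$. While all $u_b\ge0$,
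$$\gamma_j'\ge c_3u_b(1-\gamma_j^2)-O\Big(\delta|V'|\sqrt{1-\gamma_j^2}\Big).$$
So no $\gamma_j$ falls by more than $O(\delta R)\le\eta$. Hence $\gamma_j\ge-1+\eta$, $\gamma_b\ge\eta$ and $\eta s\le u_b\le s$, and the gains do stay nonnegative.

Put $Z=\sum_j(1-\gamma_j)$. Then $Z\asymp\sum_j(1-\gamma_j^2)$ and $|V'|\asymp s\sqrt Z$. For small $\delta$ we get $Z'\le-c_4sZ$. Thus $Z\to0$, and the length is $O(\sqrt{Z(0)})$. This proves Assumption 1.

**Step 4: arbitrary scale, for $k=q=1$.** The quantity $\mathcal L(aH)+\lambda a^2/2$ is nonincreasing along (3), with derivative at most $-\dot a^2$. Since $\dot a(0)>0$, it is below $\mathcal L(0)$ for $t>0$. So $a$ stays positive, and is bounded away from zero for $t\ge1$. Convexity gives $\mathcal L(aH)\ge\mathcal L(0)-\kappa(0)a\gamma$. Therefore
$$\gamma>0,\qquad a/\gamma<2\kappa(0)/\lambda .$$

Let $r=-\nabla\mathcal L(aH)$ and $d=\|H-y\|$, and let $P$ project onto $\{\mathbf 1,H\}^\perp$. Then
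$$z=\frac{ae^{2\lambda t}}{\alpha^2N\|G\|}\,Pr .$$
Monotonicity of $\nabla\mathcal L$ between the points $aH$ and $(a/\gamma)y$ gives
$$\langle Pr,y\rangle=\langle r,y-\gamma H\rangle\ge\kappa(a/\gamma)(1-\gamma^2).$$
For the square loss the left side equals $1-\gamma^2$. In both cases of the theorem, $\langle Pr,y\rangle\gtrsim d^2$. Comparing $r$ with $\kappa(a)y$ gives $\|Pr\|\lesssim d$. Hence $y^\top z\gtrsim d\,|z|$.

Put $\hat G=G/|G|_K$, $\hat y=y/|y|_K$ and $\Delta=|\hat G-\hat y|_K\asymp d$. By Step 2,
$$\frac12\frac{d}{dt}\Delta^2=-\frac{\hat y^\top z+O(\delta\Delta|z|)}{|G|_K}\le-c_5\,\Delta\,|\dot V| .$$
Since $z=0$ when $\Delta=0$, the length is at most $2/c_5$, whatever the value of $\alpha$. So $V$ converges.

We also have $\|Pr\|\ge\langle Pr,y-H\rangle/d\gtrsim d$, so finite length forces $d\to0$. Finally, $\dot a=\kappa(a)-\lambda a+o(1)$ gives $a\to\rho^*$.

**Step 5: the predictor.** At the limits in Steps 3 and 4, $G_j=\|G_j\|\,y^i$. By (11),
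$$\|G_j\|=\frac{|G_j^0|_K}{|y^i|_K}+o(1),\qquad 
h_j(x)=I[y^i](x)+\frac{\bar g_j^0(x)-I[G_j^0](x)}{\|G_j\|}+o(1).$$
Averaging over $b$ and undoing the sign flips gives (10). This proves part 2.

Part 1 follows from Theorem 1, because $h(x;\cdot)$ is uniformly Lipschitz near $\mathcal V$ by Steps 1 and 2. ∎

## B Proof of Theorem 3

Since $a^2=\|aH\|^2$, we have
$$\mathcal R=\Psi(aH)+\frac\lambda2|\theta|^2,\qquad\Psi(f)=\mathcal L(f)+\frac\lambda2\|f\|^2 .$$
By scale invariance, the block norms integrate out. Put $u=a/\rho^*$ and $e=uH(U)-y$. The law of $(u,U)$ then has density proportional to $\exp(-\psi(e)/T)$, where
$$\psi(e)=\frac{\Psi(\rho^*(y+e))-\Psi(\rho^*y)}{\chi}.$$

By (2), $\nabla\Psi(\rho^*y)=0$. All margins are equal at this point, so the Hessian there is $(\ell''(\rho^*)+\lambda)\,\mathrm{Id}$. Hence $\psi(e)=\frac12\|e\|^2+O(\|e\|^3)$ near zero. By strong convexity, $\psi(e)\ge c\|e\|^2$ everywhere, for some $c\in(0,\frac12]$.

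Compare the unnormalized densities $\exp(-\psi(e)/T)$ and $\exp(-\|e\|^2/(2T))$, and let $n_0$ be the dimension of their domain. The map $e$ vanishes at some point and is Lipschitz near it. So both densities have total mass at least a constant times $T^{n_0/2}$.

On the set where $\|e\|^2>MT\log(1/T)$, both densities are at most $T^{cM/2}\exp(-c\|e\|^2/2)$ for $T\le1$. The last factor is integrable because $\|e\|\ge|u|-1$. For a large constant $M$, this set therefore has probability $O(T)$ under both laws.

On its complement, the logarithm of the ratio of the two unnormalized densities is
$$O(\|e\|^3/T)=O\big(\sqrt T\log^{3/2}(1/T)\big).$$
The total variation bound follows. ∎
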